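# Power Distributions Are Quadratically Suboptimal Teachers for Amortizing Power Sampling Across Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Power self-distillation replaces expensive sampling from $\pi_\alpha\propto\pi^\alpha$ with a student trained at one exponent. The most useful exponent, however, depends on a reward that training never sees. We determine how far the amortization extends to other exponents. Suppose that exact students are available at a fixed finite set of exponents, and that $a<\alpha<b$ are the two nearest to the target. For $N$ possible completions of length $T$, the worst-case query cost of sampling $\pi_\alpha$ is $N^\gamma$ up to factors polynomial in $T$, where $1/\gamma=\alpha/(\alpha-a)+b/(b-\alpha)$. Under the randomized strong exponential time hypothesis, access to the students' weights does not lower this exponent. Serving an interval of exponents at polynomial cost takes $\Theta(T/\log T)$ power students. With teachers given by Gaussian windows in the self-reward, $O(\sqrt{T/\log T})$ students suffice. No continuous transformation of the self-reward improves on this order.

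## 1 Introduction

Sampling from a power of a language model's sequence distribution can improve reasoning accuracy (Karan and Du, 2026). Tomihari and Sato (2026) showed that this distribution depends on suffix Rényi entropies, which token-level temperature scaling ignores. They proposed power self-distillation, which pays for this information once, during training. They also proved that a student close to $\pi_\alpha$ inherits its gain in true reward.

That guarantee concerns a single exponent. By their covariance identity, the best exponent depends on the true reward and can vary between prompts. Their strongest main-text result also comes from sharpening the student again at decoding time. It is therefore natural to ask whether a few students can serve all exponents. The question is open to doubt in both directions, because students reveal exact suffix information at every prefix, but only at certain Rényi orders.

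We answer this question with matching upper and lower bounds, summarized in Table 1. The lower bounds allow perfect students and arbitrary adaptive decoders, so better training cannot remove them. We make three contributions.

- We find the exact exponential cost of moving to a new exponent (Proposition 1). The lower bound extends conditionally to algorithms that read the weights (Proposition 2).
- We find the optimal trade-off between inference cost and the number of power students, including the leading constant (Proposition 3). We do the same for iterated self-distillation (Corollary 1).
- We construct a quadratically smaller family of teachers whose mixtures approximate every power distribution in an interval (Proposition 4). We prove that the quadratic saving is optimal (Proposition 5).

**Table 1.** Serving all $\alpha\in[1,A]$ with $k$ students. The middle column applies when $k\to\infty$ more slowly than the threshold in the last column.

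| Teachers | Logarithm of query cost | Students needed for polynomial cost |
|---|---|---|
| Best power distributions | $(1+o(1))\frac{\ln A}{4k}\ln N$ | $\Theta(T/\log T)$ |
| Best continuous tilts (order attained by Gaussian windows) | $\Theta\big(\frac{\ln N}{k^2}\big)$ | $\Theta(\sqrt{T/\log T})$ |

## 2 Related work

**Power sampling and its amortization.** Karan and Du (2026) and Ji et al. (2026) sample the power distribution at inference time. Tomihari and Sato (2026), Baghaei Potraghloo et al. (2026), and Talwar et al. (2026) train models to match it. Huang et al. (2025) prove lower bounds for sharpening from base-model samples and likelihoods. Lin et al. (2021) and Pachet and Roy (2026) show that sequence-level objectives can be computationally hard for autoregressive models. In our setting, the sampler additionally receives exact solutions at other exponents.

**Changing an objective after training.** Decoding-time realignment interpolates logits to change the KL coefficient (Liu et al., 2024), and rewarded soups interpolate weights (Ramé et al., 2023). Our lower bounds apply to both approaches. Our sampler for power students combines logit interpolation with rejection from nested envelopes, a technique used by Huber (2006).

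**Annealing and generalized ensembles.** Štefankovič et al. (2009) found a quadratic gap between nonadaptive and adaptive cooling schedules. This is the closest precedent we know for Table 1. Their lower bound concerns the variance of successive importance weights, whereas ours covers all algorithms with exact conditional probabilities. Our quadratic saving also requires no adaptation to the model. Gaussian energy windows come from umbrella sampling (Torrie and Valleau, 1977) and the Gaussian ensemble (Challa and Hetherington, 1988). Our contribution there is a guarantee that is uniform over base models, with a matching lower bound.

**Moment matching.** Distributions with matching power sums underlie lower bounds for estimating Rényi entropy (Acharya et al., 2017). Harremoës (2009) studies the joint range of several Rényi entropies. Our construction extends the classical Prouhet product, which yields lists with equal power sums. Our use of the Borsuk–Ulam theorem follows the theory of nonlinear widths (DeVore et al., 1989).

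## 3 Preliminaries

**Notation.** We fix a prompt and suppress it. The vocabulary $\mathcal V$ has fixed size $V\ge2$, completions have length $T\ge4$, and $N=V^T$. A base model $\pi$ is a full-support distribution on $\mathcal V^T$. Its self-reward is $r(y)=\ln\pi(y)$. Limits are taken as $T\to\infty$.

**Libraries of students.** A *tilt* is a continuous function $\phi:(0,1]\to(0,\infty)$. Its exact student is $\pi_\phi(y)\propto\phi(\pi(y))$. This is the optimum of KL-regularized RL, with coefficient one, for the reward $\ln\phi(e^r)-r$. For a prefix $u$ and a token $v$,

$$
Z_\phi(u):=\sum_{y\text{ extending }u}\phi(\pi(y)),\qquad \pi_\phi(v\mid u)=\frac{Z_\phi(uv)}{Z_\phi(u)}. \tag{1}
$$

A *library of size $k$* consists of the identity tilt, which gives the base model, and $k$ further tilts. One library must serve all prompts, so it is fixed before $\pi$. A *power library* uses the tilts $p\mapsto p^\beta$ for $\beta$ in a set $\mathcal B\subset(0,\infty)$ containing $1$. We then write $\pi_\beta$ and $Z_\beta$.

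**Definition 1 (Query cost).** A query names any prefix and returns the exact next-token distributions of all library members. The cost $Q(\Phi,\alpha)$ is the least query budget with which a randomized algorithm using library $\Phi$ can sample within total variation distance $1/4$ of $\pi_\alpha$, for every $\pi$. Computation between queries is free.

This model includes temperature decoding, logit interpolation, self-reward Best-of-$n$, Metropolis–Hastings, and sequential Monte Carlo, applied to any combination of the students.

## 4 Changing the exponent requires exponentially many queries

### 4.1 The cost for a fixed library

Let $\alpha>1$ lie outside $\mathcal B$. Let $a$ and $b$ be the nearest library exponents below and above $\alpha$. Define $\gamma\in(0,1)$ by

$$
\frac1\gamma=\frac{\alpha}{\alpha-a}+\frac{b}{b-\alpha}, \tag{2}
$$

omitting the second term when $\alpha>\max\mathcal B$.

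**Proposition 1 (Cost of a new exponent).** Every power library satisfies $Q(\mathcal B,\alpha)\le(V+3T)N^\gamma$. For fixed $\mathcal B$ of size $k$, fixed $\alpha$, and all large $T$,

$$
Q(\mathcal B,\alpha)\ge N^\gamma T^{-k-4}.
$$

Moreover, there is $K\ge N^\gamma T^{-k-4}$ such that, for every algorithm making $Q$ queries, some base model and binary true reward have the following properties:

1. The base model and every student have accuracy exactly $1/K$.
2. The power distribution $\pi_\alpha$ has accuracy at least $1-1/T$.
3. The algorithm, which does not observe the reward, has accuracy at most $(Q+1)/K$.

Appendix A.3 gives the proof. We construct two suffix distributions whose Rényi entropies agree at every library order but differ greatly at order $\alpha$. One copy of the second is hidden among many copies of the first. Although the sampler sees all students, only the two nearest affect $\gamma$.

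**Comparison to Tomihari and Sato (2026).** Their Propositions 1 and 2 identify the suffix information that local decoding lacks. Proposition 1 shows that exact information of the same kind at other orders still leaves an exponential search. In our instance, their integrated covariance gain is zero at every trained exponent and $1-o(1)$ at $\alpha$. The case $k=0$ is the usual hidden-needle argument, for which we claim no novelty.

### 4.2 Access to the weights

The randomized strong exponential time hypothesis (rSETH; cf. Impagliazzo and Paturi, 2001) implies the following. For no $\eta>0$ does a bounded-error algorithm decide CNF satisfiability on $d$ variables in time $2^{(1-\eta)d}$ times a polynomial in the formula length.

**Proposition 2 (White-box lower bound).** Let $V=2$, and fix rational $\mathcal B$ and $\alpha$ as above. Suppose an algorithm receives Boolean circuits computing the exact next-token probabilities of all library members. Under rSETH, for no $\eta>0$ can it always sample within distance $1/4$ of $\pi_\alpha$ in time $N^{\gamma-\eta}$ times a polynomial in $T$ and the input size.

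Appendix A.4 gives the proof. The bound covers weight merging and further training, provided that their running time is counted.

### 4.3 Covering an interval of exponents

Fix $A>1$. Let $\mathsf P_k$ be the minimum of $\sup_{\alpha\in[1,A]}Q(\mathcal B,\alpha)$ over power libraries of size at most $k$.

**Proposition 3 (Optimal power libraries).** If $k\to\infty$ and $k=o(T/\log T)$, then

$$
\ln\mathsf P_k=(1+o(1))\frac{\ln A}{4k}\ln N,
$$

and geometrically spaced exponents attain this value. The cost $\mathsf P_k$ is polynomially bounded in $T$ if and only if $k=\Omega(T/\log T)$.

One could also reach a single exponent $A$ in several rounds, using earlier students to generate each new teacher's samples. Let $\mathsf I_k$ be the minimum, over schedules $1=\beta_0<\dots<\beta_{k'}=A$ with $k'\le k$, of

$$
\max_j Q(\{\beta_0,\dots,\beta_{j-1}\},\beta_j).
$$

**Corollary 1 (Iterated self-distillation).** If $k\to\infty$ and $k=o(T/\log T)$, then $\ln\mathsf I_k=(1+o(1))\frac{\ln A}{k}\ln N$. A fixed schedule with polynomial teacher cost exists if and only if $k=\Omega(T/\log T)$.

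Both proofs are in Appendix A.5.

**Implication.** Even $\sqrt T$ perfect power students leave some exponent in $[1,A]$ at a cost of $\exp(\Omega(\sqrt T))$ queries. The next section shows that $O(\sqrt T)$ different students reduce this to two passes over a completion.

## 5 From power teachers to Gaussian teachers

### 5.1 Power distributions as mixtures

For centers $m_1,\dots,m_k$ and a width $\sigma$, consider the tilts

$$
\phi_j(p)=\exp\!\Big(-\frac{(\ln p-m_j)^2}{2\sigma^2}\Big).
$$

Each corresponds to an RL reward that is a concave quadratic in the self-reward. Put $g(x)=\sum_j e^{-(x-m_j)^2/(2\sigma^2)}$. Completing the square gives

$$
\sum_j e^{\alpha m_j}\phi_j(p)=e^{\alpha^2\sigma^2/2}\,p^\alpha\,g(\ln p+\alpha\sigma^2).
$$

Write $Z_j=Z_{\phi_j}(\varnothing)$. The mixture with weights $w_j\propto e^{\alpha m_j}Z_j$ therefore satisfies

$$
\sum_j w_j\pi_{\phi_j}(y)\ \propto\ \pi_\alpha(y)\,g\big(r(y)+\alpha\sigma^2\big). \tag{3}
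$$

The distortion depends on $r$ and $\alpha$ through a single linear combination. A one-dimensional grid of centers can thus cover both ranges at once.

**Algorithm 1 (Mixture decoding).** Let $q_j$ be a student trained to approximate $\pi_{\phi_j}$.

1. Once per prompt, draw $y_j\sim q_j$ and set $\widehat Z_j=\phi_j(\pi(y_j))/q_j(y_j)$ for each $j$.
2. Given $\alpha$, choose $j$ with probability proportional to $e^{\alpha m_j}\widehat Z_j$ and decode from $q_j$.

**Proposition 4 (A universal mixture).** For $0<\varepsilon\le1/4$, there is a Gaussian library, depending only on $N,A,\varepsilon$, of size

$$
k\le2\sqrt{(A-1)\ln(N/\varepsilon)\ln(1/\varepsilon)}+3\ln(1/\varepsilon)+3
$$

with the following property. For every base model and every $\alpha\in[1,A]$, if $\mathrm{TV}(q_j,\pi_{\phi_j})\le\xi$ for all $j$, then the output of Algorithm 1 is within distance $4\varepsilon+3\xi$ of $\pi_\alpha$.

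Appendix A.6 gives the proof. The distillation error does not accumulate over students. For a reward in $[0,1]$, the decoder therefore recovers the power teacher's gain up to $4\varepsilon+3\xi$ at every exponent in the interval. With exact students, any one completion determines all the $Z_j$, so $2T$ queries suffice.

### 5.2 Optimality among all tilts

Define $\mathsf G_k$ as we defined $\mathsf P_k$, but allowing arbitrary tilts.

**Proposition 5 (Optimal general libraries).** If $k\to\infty$ and $k=o(\sqrt{T/\log T})$, then

$$
(1-o(1))\frac{\ln A}{2k^2}\ln N\ \le\ \ln\mathsf G_k\ \le\ (1+o(1))\frac{A-1}{2k^2}\ln N.
$$

Gaussian libraries attain the upper bound. The cost $\mathsf G_k$ is polynomially bounded in $T$ if and only if $k=\Omega(\sqrt{T/\log T})$.

Appendix A.7 gives the proof.

## 6 Numerical illustration

Tomihari and Sato (2026) distill at exponent $4$. Table 2 evaluates (2) for that choice. The value $16$ is the nominal exponent of their student when decoded at temperature $1/4$.

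**Table 2.** The exponent $\gamma$ in the worst-case cost $N^\gamma$.

| Target $\alpha$ | 2 | 3 | 8 | 16 |
|---|---|---|---|---|
| Base model alone | $1/2$ | $2/3$ | $7/8$ | $15/16$ |
| Base model and exact $\pi_4$ | $1/4$ | $2/11$ | $1/2$ | $3/4$ |

The entry $1/4$ can be checked by hand. For an integer $m$, take two lists of unnormalized suffix weights:

- $m^4$ copies of $1$ and $m^2$ copies of $1/m$;
- $m^6$ copies of $m^{-2}$ and one copy of $m$.

Both sum to $m^4+m$, and both have fourth-power sum $m^4+m^{-2}$. Their sums of squares are $m^4+1$ and $2m^2$. At $\alpha=2$, one copy of the first list thus outweighs $\Theta(m^2)$ copies of the second. Neither $\pi$ nor $\pi_4$ reveals its location before that suffix is entered. The search costs $\Theta(m^2)$ queries, and $N=\Theta(m^8)$.

## 7 Conclusion

We determined how much a power-distilled student helps at exponents on which it was not trained. Power teachers need $\Theta(T/\log T)$ students to serve an interval at polynomial cost. Gaussian teachers need only the square root of that number, which is optimal among continuous tilts.

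**Limitations.** The lower bounds are worst-case statements, and we ran no experiments. They assume that the tilts are fixed in advance. They count teacher distributions, so one network conditioned on many exponents counts as many students. We do not bound the cost of generating data from Gaussian teachers. The constants $\ln A$ and $A-1$ in Proposition 5 agree only as $A\to1$.

## A Proofs

### A.1 Hiding a suffix distribution

**Lemma 1.** Let $1\le d<T$ and $K=V^d$. Suppose full-support distributions $p,p'$ on $\mathcal V^{T-d}$ satisfy

$$
\sum_z\phi(p(z)/K)=\sum_z\phi(p'(z)/K)\quad(\phi\in\Phi),\qquad \sum_zp'(z)^\alpha\ge TK\sum_zp(z)^\alpha.
$$

Then statements 1–3 of Proposition 1 hold with this $K$, and $Q(\Phi,\alpha)+1\ge K/2$.

*Proof.* For $u^*\in\mathcal V^d$, let $\pi^{u^*}(uz)$ equal $p'(z)/K$ if $u=u^*$ and $p(z)/K$ otherwise. The reward is one exactly when the completion begins with $u^*$. Let $\pi^0$ be the model that uses $p$ after every $u$.

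For each $\phi\in\Phi$, the value $Z_\phi(u)$ is the same for all $u\in\mathcal V^d$ and in all these models. By (1), every library member is uniform on the first $d$ tokens, so its accuracy is $1/K$. The accuracy of $\pi_\alpha$ is at least $TK/(TK+K)\ge1-1/T$.

The answers under $\pi^{u^*}$ and $\pi^0$ agree at every prefix that does not begin with $u^*$. Fix the algorithm's coins and run it on $\pi^0$. At most $Q+1$ elements of $\mathcal V^d$ begin a query or the output. For every other $u^*$, the run on $\pi^{u^*}$ is identical and earns zero reward. Averaging over the coins and $u^*$ gives some $u^*$ with accuracy at most $(Q+1)/K$.

Sampling within distance $1/4$ requires accuracy at least $3/4-1/T\ge1/2$. This proves the last claim. ∎

### A.2 Matching power sums exactly

Call full-support distributions $p,p'$ *$R$-twins* if $\sum p^\beta=\sum p'^\beta$ for all $\beta\in\mathcal B$ and $\sum p'^\alpha\ge R\sum p^\alpha$. For a power library, Lemma 1 requires $TK$-twins on $N/K$ points.

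Put $\delta_\beta=|1-\alpha/\beta|$. On each side of $\alpha$, the nearest exponent minimizes $\delta_\beta$. By (2),

$$
D:=\frac1\gamma-1=\frac1{\delta_a}+\frac1{\delta_b},
$$

where the last term is omitted if $b$ does not exist.

**Lemma 2.** Partition $\mathcal B$ into groups $G$, each lying on one side of $\alpha$. Choose positive integers $t_G,\ell_G$, and put

$$
k_G=|G|,\qquad\delta_G=\min_{\beta\in G}\delta_\beta,\qquad C_G=2^{k_G}\binom{\ell_G+k_G}{k_G}.
$$

For $R\ge1$, there are $R$-twins on $n$ points whenever

$$
\sum_GC_G2^{-\delta_Gt_G\ell_G}\le\frac1{2R},\qquad n\ge\prod_GC_G2^{t_G(\ell_G+k_G)}. \tag{4}
$$

*Proof.* Introduce a variable $x_\beta$ for each $\beta\in\mathcal B$, and define integer polynomials

$$
F_G=\prod_{\beta\in G}(1-x_\beta)\sum_{\mathbf i\in\mathbb Z_{\ge0}^G,\ |\mathbf i|<\ell_G}x^{\mathbf i},\qquad F=\prod_GF_G.
$$

The sum is a truncation of the formal inverse of $\prod_{\beta\in G}(1-x_\beta)$. Hence $F_G$ has constant term one, and its other monomials have degrees in $[\ell_G,\ell_G+k_G)$. Its coefficients have absolute sum at most $C_G$.

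Substitute $x_\beta(s)=2^{\pm t_G(1-s/\beta)}$, with the plus sign for $\beta<\alpha$ and the minus sign for $\beta>\alpha$. Then

$$
x_\beta(\beta)=1,\qquad x_\beta(\alpha)=2^{-t_G\delta_\beta}.
$$

In particular, $F(x(s))=0$ for every $s\in\mathcal B$.

Let $J$ and $J'$ be the sums of $t_G(\ell_G+k_G)$ over the groups above and below $\alpha$, respectively. Each term of $F$ becomes $c\,2^jw^s$, with $w>0$, integers $c,j$, and $-J\le j\le J'$. Put $|c|2^{j+J}$ copies of $w$ into a list $P_+$ if $c>0$, and into a list $P_-$ if $c<0$.

Together the lists have at most $2^{J+J'}\prod_GC_G\le n$ entries. Their $s$-th power sums satisfy $S_+(s)-S_-(s)=2^JF(x(s))$, so they agree on $\mathcal B$.

The constant term of $F$ gives $S_+(\alpha)\ge2^J$. Bounding all other terms in absolute value gives

$$
S_-(\alpha)\le2^J\Big(\prod_G\big(1+C_G2^{-\delta_Gt_G\ell_G}\big)-1\Big)\le2^J\big(e^{1/(2R)}-1\big)\le\frac{e-1}{2}\cdot\frac{2^J}{R}. \tag{5}
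$$

For $\zeta>0$, form the lists $(P_+,\zeta P_-)$ and $(P_-,\zeta P_+)$. They have equal lengths. Pad both to length $n$ with copies of $\zeta$. Their power sums still agree on $\mathcal B$, and since $1\in\mathcal B$, they have the same total. Normalize them to obtain $p'$ and $p$, respectively. Since $(e-1)/2<1$, these are $R$-twins for sufficiently small $\zeta$. ∎

### A.3 Proof of Proposition 1

**Lower bound.** Let $K$ be the largest power of $V$ not exceeding $N^\gamma T^{-k-3}$. For large $T$, we have $V\le K<N$.

Use one group on each nonempty side of $\alpha$. Fix any positive integer $t$, and set

$$
t_G=t,\qquad\ell_G=\Big\lceil\frac{\log_2(KT^{k+3})}{t\delta_G}\Big\rceil=O(T).
$$

Since $|\mathcal B|=k+1$, we have $\prod_GC_G=O(T^{k+1})$. The sum in (4) is therefore $O(1/(KT^2))$, which is at most $1/(2TK)$ for large $T$. The product in (4) is

$$
O\big(T^{k+1}(KT^{k+3})^D\big)=O\big(T^{k+1}N^{1-\gamma}\big),
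$$

which is at most $N/K$ for large $T$. Lemmas 1 and 2 give statements 1–3. They also give $Q(\mathcal B,\alpha)\ge K/2-1\ge N^\gamma T^{-k-4}$ for large $T$.

**Upper bound.** If $b$ exists, let $\theta=(b-\alpha)/(b-a)$ and $U(u)=Z_a(u)^\theta Z_b(u)^{1-\theta}$. Otherwise let $U(u)=Z_a(u)^{\alpha/a}$. In both cases,

$$
U(y)=\pi(y)^\alpha\quad(|y|=T),\qquad\sum_vU(uv)\le U(u).
$$

The inequality follows from Hölder's inequality in the first case and from $\alpha/a>1$ in the second.

If $u$ has $n$ completions, comparison of norms gives

$$
Z_a(u)\le n^{1-a/\alpha}Z_\alpha(u)^{a/\alpha},\qquad Z_b(u)\le Z_\alpha(u)^{b/\alpha}.
$$

We have $1/D=\theta(1-a/\alpha)$ in the first case and $1/D=\alpha/a-1$ in the second. Hence $U(u)\le n^{1/D}Z_\alpha(u)$.

By (1), one query at $u$ determines all ratios $U(uv)/U(u)$. Set $d=\lceil\gamma T\rceil$ and query every prefix shorter than $d$. This takes at most $V^d\le VN^\gamma$ queries.

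A trial draws $u\in\mathcal V^d$ with probability proportional to $U(u)$. It then repeatedly appends a token $v$ with probability $U(uv)/U(u)$, aborting with the remaining probability. It outputs $y$ with probability $\pi(y)^\alpha/\sum_{|u|=d}U(u)$. A successful trial is thus an exact sample from $\pi_\alpha$. The success probability is at least

$$
V^{-(T-d)/D}\ge N^{-(1-\gamma)/D}=N^{-\gamma}.
$$

Run $\lceil2N^\gamma\rceil$ trials and return the first success, or an arbitrary completion if there is none. All trials fail with probability at most $e^{-2}<1/4$. The total cost is at most $(V+3T)N^\gamma$. ∎

### A.4 Proof of Proposition 2

Use the twins of Appendix A.3, for which $K=2^d$ and $d=\gamma T-O(\log T)$. Choose the constant $t$ so that $t\beta'/\beta$ is an integer for all $\beta,\beta'\in\mathcal B$.

In Lemma 2, we may take $\zeta=2^{-ctT}$ for a large integer constant $c$. Indeed, the entries involving $\zeta$ add at most $\zeta^\alpha(e2^J+N)$ to $S_-(\alpha)$. This fits within the slack in (5), which is a constant multiple of $2^J/(TK)$.

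The polynomial $F$ has a fixed number of variables and degree $O(T)$. Each unnormalized twin therefore consists of $T^{O(1)}$ runs of equal entries. For each $\beta\in\mathcal B$, the $\beta$-th power of every entry is $2^j$ for an integer $|j|=O(T)$. Sums of these powers over intervals of indices can thus be computed exactly in polynomial time. Index the suffixes lexicographically, so that each prefix corresponds to an interval.

Given a CNF formula, take the least sufficiently large $T$ for which $d$ is at least its number of variables, and add dummy variables. Let the base model emit a uniform assignment in $\{0,1\}^d$. It then follows $p'$ if the assignment satisfies the formula, and $p$ otherwise.

Whatever the formula, every student is uniform on the first $d$ tokens. It then follows the normalized $\beta$-th power of the appropriate twin. Exact circuits for all students can therefore be built in polynomial time.

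If the formula is satisfiable, $\pi_\alpha$ begins with a satisfying assignment with probability at least $1-1/T$. The assumed sampler finds one with probability at least $1/2$. We may assume $\eta<\gamma$, and the running time is then $2^{(1-\eta/\gamma)d}$ times a polynomial. Running it twice and checking the assignments contradicts rSETH. ∎

### A.5 Proofs of Proposition 3 and Corollary 1

Appendix A.3 loses a factor $T^{O(k)}$, which is too large for growing libraries. Grouping exponents by their distance from $\alpha$ reduces this loss.

**Lemma 3.** For each $\eta>0$, there is $C_\eta$ such that every power library and every $\alpha>1$ outside it satisfy

$$
\ln(Q(\mathcal B,\alpha)+1)\ge\frac{\gamma}{1+\eta}(\ln N-C_\eta H)-\ln(2VT),\qquad H:=\sum_{\beta\in\mathcal B}\Big(1+\frac1{\delta_\beta}\Big).
$$

*Proof.* Choose an integer $\lambda\ge2$ with $\lambda(\lambda+1)/(\lambda-1)^2\le1+\eta$. On each side of $\alpha$, let $\delta$ be the least $\delta_\beta$. Partition that side into the nonempty groups

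$$
G_m=\{\beta:\lambda^m\delta\le\delta_\beta<\lambda^{m+1}\delta\},\qquad m\ge0.
$$

For $G=G_m$ and $R\ge1$, take

$$
t_G=\lceil\lambda(1+1/\delta_G)\rceil,\qquad\ell_G=\Big\lceil\frac{\log_2R+m+3+2k_G}{t_G\delta_G-1}\Big\rceil.
$$

Since $C_G\le2^{\ell_G+2k_G}$, this group contributes at most $2^{-m-3}/R$ to the sum in (4). Summing over $m$ and both sides gives at most $1/(2R)$.

Both $t_G$ and $t_G\delta_G$ are at least $\lambda$. The group's contribution to the binary logarithm of the product in (4) is therefore at most

$$
(t_G+1)\ell_G+(t_G+2)k_G\le\frac{\lambda+1}{\lambda-1}\cdot\frac{\log_2R+m+3+2k_G}{\delta_G}+(2t_G+3)k_G.
$$

On each side, we have

$$
\sum_m\frac1{\delta_{G_m}}\le\frac{\lambda}{(\lambda-1)\delta},\qquad\sum_m\frac{m+3}{\delta_{G_m}}\le\frac8\delta,\qquad\frac{k_G}{\delta_G}\le\lambda\sum_{\beta\in G}\frac1{\delta_\beta}.
$$

Consequently, $R$-twins exist on $n$ points whenever $\ln n\ge(1+\eta)D\ln R+C_\eta H$.

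Let $K\ge V$ be the largest power of $V$ with $\ln(TK)\le\gamma(\ln N-C_\eta H)/(1+\eta)$. If there is none, the claimed lower bound is negative and holds trivially. Otherwise, the identity $1+D=1/\gamma$ shows that $TK$-twins exist on $N/K$ points. Lemma 1 and the maximality of $K$ complete the proof. ∎

We also use $1/x\le1/(1-e^{-x})\le1+1/x$ for $x>0$. Writing $\rho_\beta=|\ln(\alpha/\beta)|$, this gives

$$
\frac1{\rho_a}+\frac1{\rho_b}\le\frac1\gamma\le2+\frac1{\rho_a}+\frac1{\rho_b},\qquad\frac1{\delta_\beta}\le1+\frac1{\rho_\beta}. \tag{6}
$$

Terms involving $b$ are omitted when it does not exist.

*Proof of Proposition 3.* Put $L=\ln A$. For $\mathcal B=\{A^{j/k}:0\le j\le k\}$, we have $\rho_a+\rho_b=L/k$. Thus $\gamma\le L/(4k)$ by (6). Exponents in the library cost at most $T$ queries. Proposition 1 therefore gives

$$
\mathsf P_k\le(V+3T)N^{L/(4k)}. \tag{7}
$$

For the lower bound, take any power library of size at most $k$. Fix $\eta\in(0,1)$ and put $\rho=(1-\eta)L/(2(k+1))$. Let $X$ be the set of points in $[0,L]$ at distance at least $\rho$ from every $\ln\beta$. It has measure at least $\eta L$, and

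$$
\int_X\sum_{\beta\in\mathcal B}\frac{dx}{|x-\ln\beta|}\le2(k+1)\ln(1+L/\rho).
$$

By (6), some $\alpha=e^x$ with $x\in X$ has $H=O_{\eta,A}(k\log k)$ and $\gamma\ge\rho/(2+2\rho)$.

When $k=o(T/\log T)$, we have $H=o(\ln N)$ and $\ln T=o((\ln N)/k)$. Lemma 3 then gives

$$
\ln\mathsf P_k\ge\Big(\frac{1-\eta}{1+\eta}-o(1)\Big)\frac{L}{4k}\ln N.
$$

Letting $\eta\to0$ proves the asymptotic formula.

By (7), $k=\Omega(T/\log T)$ gives polynomial cost. Otherwise $k=o(T/\log T)$ along a subsequence. Applying the formula with $\max(k,\lceil\sqrt T\rceil)$ and using monotonicity in $k$ shows that the cost is superpolynomial there. ∎

*Proof of Corollary 1.* The geometric schedule has $\gamma=1-A^{-1/k}\le L/k$ in each round, which gives the upper bound.

For an arbitrary schedule, put $\rho=(1-\eta)L/k$. Remove the intervals $[\ln\beta_i,\ln\beta_i+\rho)$, for $i<k'$, from $[0,L]$. The remainder has measure at least $\eta L$. The same averaging argument finds a remaining point $x$ with

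$$
\sum_{i:\ \ln\beta_i<x}\frac1{x-\ln\beta_i}=O_{\eta,A}(k\log k).
$$

Let $\beta_j$ be the first exponent at least $e^x$. Moving from $x$ to $\ln\beta_j$ cannot decrease the distance to any earlier exponent. Round $j$ therefore has $H=O_{\eta,A}(k\log k)$ and $\gamma\ge\rho/(1+2\rho)$. Apply Lemma 3 and conclude as above. ∎

### A.6 Proof of Proposition 4

Put $\Lambda=\ln(N/\varepsilon)$ and $\sigma^2=\Lambda/(A-1)$. Call $y$ *typical* if $r(y)\ge-\Lambda$. Since $\sum_y\pi(y)^\alpha\ge N^{1-\alpha}$,

$$
\pi_\alpha(\text{atypical})\le\frac{N(\varepsilon/N)^\alpha}{N^{1-\alpha}}\le\varepsilon. \tag{8}
$$

For typical $y$ and $\alpha\in[1,A]$, the value $r(y)+\alpha\sigma^2$ lies in the interval $I=[\sigma^2-\Lambda,A\sigma^2]$, of length $2\Lambda$.

Let $\Delta=\sigma/\sqrt{\ln(1/\varepsilon)}$. Take as centers all points of $\Delta\mathbb Z$ within distance $\Delta+\sigma\sqrt{2\ln(1/\varepsilon)}$ of $I$. Counting them gives the stated bound on $k$.

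Poisson summation gives, for all real $x$,

$$
\Big|\frac{\Delta}{\sqrt{2\pi}\sigma}\sum_{j\in\mathbb Z}e^{-(x-j\Delta)^2/(2\sigma^2)}-1\Big|\le2\sum_{n\ge1}\varepsilon^{2\pi^2n^2}\le\varepsilon,
$$

where $\pi$ in this display is the numerical constant. Let $\tilde g$ be $g$ multiplied by the same prefactor.

For $x\in I$, bound each omitted grid term by the Gaussian integral over the adjacent cell nearer to $x$. Their total is at most $\Pr(|\mathcal N(0,1)|>\sqrt{2\ln(1/\varepsilon)})\le\varepsilon$. Hence $\tilde g\le1+\varepsilon$ everywhere and $\tilde g\ge1-2\varepsilon$ on $I$.

By (3), the exact mixture assigns each typical $y$ at least $(1-3\varepsilon)\pi_\alpha(y)$. By (8), it is within distance $4\varepsilon$ of $\pi_\alpha$.

For inexact students,

$$
\mathbb E\,|\widehat Z_j/Z_j-1|\le\sum_y|\pi_{\phi_j}(y)-q_j(y)|\le2\xi.
$$

The estimated weights $\widehat w$ are the normalization of $f_j=w_j\widehat Z_j/Z_j$. Thus

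$$
\|\widehat w-w\|_1\le\|f-w\|_1+\big|\|f\|_1-1\big|\le2\|f-w\|_1,
$$

and $\mathbb E\,\mathrm{TV}(\widehat w,w)\le2\xi$. Replacing the exact components by the $q_j$ adds at most $\xi$. ∎

### A.7 Proof of Proposition 5

**Upper bound.** Use $\Lambda,\sigma,I$ from Appendix A.6 with $\varepsilon=1/16$. Split $I$ into $k$ equal intervals and take their midpoints as centers. Then $g\le k$ everywhere, and on $I$,

$$
g\ge g_0:=\exp\!\Big(-\frac{(A-1)\Lambda}{2k^2}\Big).
$$

Querying the prefixes of one completion $y$ determines every $Z_j=\phi_j(\pi(y))/\pi_{\phi_j}(y)$.

A trial samples $y$ from the mixture (3), using $T$ queries. It rejects atypical $y$ and accepts typical $y$ with probability $g_0/g(r(y)+\alpha\sigma^2)$. An accepted sample has law $\pi_\alpha$ conditioned on being typical. By (8), the acceptance probability is at least $15g_0/(16k)$.

After $\lceil2k/g_0\rceil$ trials, the total error is at most $e^{-15/8}+1/16<1/4$. Hence

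$$
\mathsf G_k\le4kT\exp\!\Big(\frac{(A-1)\ln(16N)}{2k^2}\Big). \tag{9}
$$

**Lower bound.** Fix a library with tilts $\phi_1,\dots,\phi_k$ besides the identity. Put

$$
L=\ln A,\qquad\tau=\frac L{k+1},\qquad\omega=e^{-\tau}-1+\tau.
$$

We show that

$$
\ln(\mathsf G_k+1)\ge\frac{\omega}{L+\omega}\ln N-\ln(4V(k+2)T). \tag{10}
$$

Let $K\ge V$ be the largest power of $V$ for which $M:=\ln(2(k+2)TK)$ is at most $\frac{\omega}{L+\omega}\ln N$. If there is none, (10) is trivial. Otherwise put $h=M/\omega$, so that $A^h\le Ne^{-M}$.

For $i=0,\dots,k+1$, define

$$
\alpha_i=e^{i\tau},\qquad n_i=\lceil(A/\alpha_i)^h\rceil,\qquad B_i(s)=(A/\alpha_i)^he^{-hs/\alpha_i}.
$$

We have $\sum_in_i\le2(k+2)A^h\le N/K$. We can therefore choose disjoint blocks of sizes $n_i$ among $N/K$ suffixes. For $j\ne i$ and $x=(i-j)\tau$,

$$
\ln\frac{B_i(\alpha_i)}{B_j(\alpha_i)}=h(e^x-1-x)\ge h\omega=M. \tag{11}
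$$

For $c$ on the boundary of $[-1,1]^{k+2}$, define a positive vector $W(c)$ indexed by the suffixes. Its entries in block $i$ equal $\zeta+\max(c_i,0)e^{-h/\alpha_i}$, and all other entries equal $\zeta$.

By (11) and $n_j\le2(A/\alpha_j)^h$, we can fix $\zeta>0$ so small that, for all $i$ and all $c$ with $c_i=1$,

$$
\sum_zW_z(c)^{\alpha_i}\ge B_i(\alpha_i),\qquad\sum_zW_z(-c)^{\alpha_i}\le2(k+2)e^{-M}B_i(\alpha_i)=\frac{B_i(\alpha_i)}{TK}. \tag{12}
$$

Let $p_c=W(c)/\|W(c)\|_1$. The map

$$
c\longmapsto\Big(\|W(c)\|_1,\ \sum_z\phi_1(p_c(z)/K),\ \dots,\ \sum_z\phi_k(p_c(z)/K)\Big)
$$

is continuous. Radial projection identifies its domain with the sphere $S^{k+1}$ and preserves antipodes. The Borsuk–Ulam theorem states that every continuous map $S^{k+1}\to\mathbb R^{k+1}$ agrees at some antipodal pair $c,-c$.

Exchanging the two points if necessary, we have $c_i=1$ for some $i$. The vectors $W(c)$ and $W(-c)$ have equal totals, so normalization preserves the ratio in (12). Lemma 1 now applies with $p'=p_c$, $p=p_{-c}$, and $\alpha=\alpha_i\in[1,A]$. The maximality of $K$ gives (10).

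Finally, $\omega/(L+\omega)=(1+o(1))L/(2k^2)$ as $k\to\infty$. When $k=o(\sqrt{T/\log T})$, the polynomial factors in (9) and (10) are negligible, which proves the asymptotic bounds. For the threshold, (9) gives polynomial cost at $k=\Theta(\sqrt{T/\log T})$, and (10) gives superpolynomial cost along any subsequence with $k=o(\sqrt{T/\log T})$. Monotonicity in $k$ completes the proof. ∎
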